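\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tri}{\triangleq}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Minimum Excess Distortion of Nonanticipative Codes over Gaussian Feedback Channels with an Expected Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonanticipative (zero-delay) Joint Source-Channel Coding (JSCC) over an Additive White Gaussian Noise (AWGN) channel with noiseless feedback, one channel use per sample, and an expected power constraint $P$. Stavrou, Kourtellaris and Charalambous bounded the excess distortion probability of the linear code matched to a Gauss-Markov source by an exponential in the horizon $n$. We determine how far the best code improves on this.

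For the scalar stationary Gauss-Markov source with square error, the least distortion level that can be met with probability $1-\epsilon$ is
\[
D\Big(\frac{P}{1-\epsilon}\Big)+\Theta\Big(\frac{\log n+\log\log(e/\epsilon)}{n}\Big),
\]
uniformly for $\epsilon$ bounded away from one, where $D(\cdot)$ is the optimal average distortion. In particular, there is no dispersion term.

At a fixed level above the optimal zero-delay average distortion, the best excess distortion probability is doubly exponential for every stationary vector Gaussian source whose spectral density is bounded above and away from zero. For the binary symmetric Markov source with Hamming distortion, its reciprocal is a tower of exponentials of height linear in $n$. We find the exponent in the first case and the slope in the second exactly, in terms of the optimal average distortion.
\end{abstract}

\section{Introduction}

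In nonanticipative JSCC, a source emits samples $X_1,X_2,\ldots$, the channel is used once after each sample, and the decoder commits to the reproduction $Y_t$ before $X_{t+1}$ is generated. Such a system can be judged by the mean of its distortion, or by the probability that the distortion over $n$ samples exceeds a prescribed level. Under the first criterion, the optimal system is known when the source and the channel are matched \cite{gastpar}. Two standard instances are the following.

\noi{\it Memoryless source:} Independent Gaussian samples are scaled, sent over an AWGN channel, and scaled again \cite{goblick}.

\noi{\it Source with memory:} For a scalar Gauss-Markov source and an AWGN channel with feedback, the encoder sends a multiple of the decoder's prediction error, and the decoder is a Kalman filter \cite{bansal,tsm,skc}. The resulting distortion equates the capacity with the nonanticipative Rate Distortion Function (RDF) of Gorbunov and Pinsker \cite{gp}.

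Stavrou, Kourtellaris and Charalambous \cite[Section VII]{skc} formulated the second criterion for sources with memory, with feedback and with a constraint on the expected transmission cost. They defined the minimum excess distortion over all nonanticipative codes, and bounded the performance of the codes that realize the nonanticipative RDF. In this paper we evaluate that minimum for Gaussian channels. We give
\begin{description}
\item[{\bf(a)}] converse bounds that hold for every nonanticipative code;
\item[{\bf(b)}] nonlinear codes that attain them, up to a constant factor in the term $\log n$, and with the exact leading constant in the term that depends on $\epsilon$.
\end{description}

\noi{\bf Minimum Excess Distortion.} Let $D^o(n,\epsilon,P)$ be the infimum of the levels $d$ for which some nonanticipative code of expected power $P$ has total distortion at most $nd$ with probability at least $1-\epsilon$. Let $\epsilon^o(n,d,P)$ be the corresponding infimum over $\epsilon$.

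\noi{\bf Minimum Average Distortion.} Let $D^*(P)$ be the least long-run average distortion of such codes. For the source $X_t=\alpha X_{t-1}+W_t$, $|\alpha|<1$, with driving noise and channel noise of unit variance, $D^*(P)$ equals \cite[Section V]{skc}
\begin{equation}\label{DP}
D(P)\tri\frac1{1-\alpha^2+P}.
\end{equation}

\subsection{Motivation for Nonlinear Nonanticipative Codes}

The first limitation of the matched linear code is that it never reacts to the distortion already incurred. Its total distortion is a Gaussian quadratic form, which fluctuates on the scale $\sqrt n$ and has a finite large deviations exponent. This is the behavior captured by the Chernoff bound in \cite[Section VII-A]{skc}. Yet feedback tells the encoder the running total exactly, and the power constraint allows it to spend more when that total is high.

The second limitation concerns the converse. The nonanticipative RDF bounds a mean, and does not say what can be gained by abandoning a fraction $\epsilon$ of the realizations. It cannot be applied to the law conditioned on success, because that law is no longer nonanticipative.

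\subsection{Summary of Main Results and Related Literature}

All results assume noiseless feedback, one channel use per sample, and an expected power constraint. Logarithms are natural, and $L\tri\log\log(e/\epsilon)$.

\noi{\bf Scalar Gauss-Markov Source.} For the stationary source in (\ref{DP}), Theorem~\ref{thm:scalar} gives
\begin{equation}\label{intro1}
D^o(n,\epsilon,P)=D\Big(\frac P{1-\epsilon}\Big)+\Theta\Big(\frac{\log n+L}{n}\Big)
\end{equation}
for large $n$, uniformly in $0<\epsilon\le\epsilon_0<1$. For example, the probability $\epsilon=\exp(-n^{100})$ is attained at a level within $O(\log n/n)$ of $D(P)$, and this order cannot be improved. The theorem also identifies the leading coefficient of $L$. It does not identify the coefficient of $\log n$.

For memoryless sources without feedback, terms of order $n^{-1/2}$ are found for block codes in \cite{wik,kv} and for symbol-by-symbol codes in \cite{kv}. Noncausal compression of the Gauss-Markov source is treated in \cite{tian}. Merhav \cite{merhav} discusses the suboptimality of linear codes for exponential moments of the distortion. The closest work with feedback is that of Kostina, Polyanskiy and Verd\'u \cite{kpv}. Their encoder sees a whole block of a memoryless source and uses variable length or unlimited bandwidth. It gains a term of relative order $n^{-1/2}$ by discarding the most expensive blocks. By (\ref{intro1}), no gain of this kind exists in the zero-delay model.

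The factor $1/(1-\epsilon)$ is known from channel coding \cite{ycdp,tfT}. With feedback, the converse of Truong, Fong and Tan \cite{tfT} has a remainder of order $\sqrt{n\log n}$, which is too large to detect the logarithm in (\ref{intro1}). The remainder in Theorem~\ref{thm:conv} is of order $\sqrt{\log n}$.

\noi{\bf Multidimensional Gaussian Sources.} Consider a stationary vector Gaussian source whose spectral density is bounded above and away from zero. Let $\sigma_1^2$ and $\sigma_\infty^2$ be the largest eigenvalues of its covariance and of its innovation covariance. Theorem~\ref{thm:vector} shows that for $d>D^*(P)$,
\begin{equation}\label{intro2}
\lim_{n\to\infty}\frac1n\log\log\frac1{\epsilon^o(n,d,P)}=\min\Big\{\frac{d-D^*(P)}{2\sigma_\infty^2},\ \frac d{2\sigma_1^2}\Big\}.
\end{equation}
No matching of the source to the channel is needed.

For the transmission of a message, the doubly exponential decay of Schalkwijk and Kailath \cite{sk} is not optimal. Zigangirov \cite{zig} obtained higher orders, and Gallager and Nakibo\u{g}lu \cite{gn} showed that the optimal order is linear in $n$. In contrast, (\ref{intro2}) says that two exponentials are the limit for these Gaussian sources at zero delay.

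\noi{\bf Binary Symmetric Markov Source.} Theorem~\ref{thm:binary} treats the other running example of \cite{skc}, sent here over the scalar AWGN channel. Each error now costs only one unit of distortion. An adaptation of the method of \cite{zig,gn} gives a tower of exponentials, whose height we determine to first order.

\section{Nonanticipative Codes and Excess Distortion}

In this section we fix the model. It is that of \cite[Section VII-A]{skc}, with time indexed by $1,\ldots,n$.

\noi{\bf Sources.} We consider three stationary sources. The first two have distortion $\rho(x,y)=|x-y|^2$, where $|\cdot|$ is the Euclidean norm.
\begin{description}
\item[{\bf(S1)}] $X_t=\alpha X_{t-1}+W_t$ for $t\ge2$, with $|\alpha|<1$, where $X_1\sim N(0,(1-\alpha^2)^{-1})$ and the $W_t\sim N(0,1)$ are independent.
\item[{\bf(S2)}] A zero mean Gaussian process in $\mathbb R^\kappa$ whose spectral density matrix lies between $\underline s I$ and $\overline s I$, where $0<\underline s\le\overline s<\infty$.
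\item[{\bf(S3)}] The Binary Symmetric Markov Source with flip probability $p\in(0,1)$, denoted by BSMS($p$), with Hamming distortion $\rho$.
\end{description}
The class (S2) contains (S1). It also contains the partially observed Gauss-Markov model of \cite{skc} in steady state, when the state matrix is stable and the observation noise is nonsingular.

For (S2), put $\Pi_t\tri\EE[X_t|X^{t-1}]$, with $\Pi_1=0$, and $W_t\tri X_t-\Pi_t$. Let $\sigma_t^2$ be the largest eigenvalue of the covariance of $W_t$. The $W_t$ are independent, and by stationarity $\sigma_t^2$ is nonincreasing, with limit $\sigma_\infty^2\ge\underline s$. For (S1), $\sigma_1^2=(1-\alpha^2)^{-1}$ and $\sigma_t^2=1$ for $t\ge2$.

\noi{\bf Channel.} The channel is $B_t=A_t+V_t$, where the $V_t$ are independent, identically distributed, centered Gaussian, and independent of the source. For (S1) and (S3) they are scalar with unit variance. For (S2) they may have any finite dimension and any nonsingular covariance.

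\begin{definition}[Nonanticipative code]
A code consists of measurable maps $A_t=f_t(\Omega_e,X^t,B^{t-1})$ and $Y_t=g_t(\Omega_d,B^t)$. The seeds $\Omega_e,\Omega_d$ are independent of each other, of the source and of the noise. Write $\Omega=(\Omega_e,\Omega_d)$ and
\[
S_t\tri\sum_{s\le t}\rho(X_s,Y_s),\qquad T_t\tri\sum_{s\le t}|A_s|^2 .
\]
The code is an $(n,d,\epsilon,P)$ code if $\PP\{S_n>nd\}\le\epsilon$ and $\EE T_n\le nP$.
\end{definition}

Thus $D^o(n,\epsilon,P)$ and $\epsilon^o(n,d,P)$ are the infima of $d$ and of $\epsilon$ over $(n,d,\epsilon,P)$ codes. Also, $D^*(P)$ is the infimum of $\EE S_m/m$ over all $m$ and all codes with $\EE T_m\le mP$. It is bounded and nonincreasing. Concatenation of codes shows that it is convex, hence continuous for $P>0$.

Throughout, $P>0$. We write $E_t\tri X_t-Y_t$ for the Gaussian sources, $D_\epsilon\tri D(P/(1-\epsilon))$, and $\EE[Z;H]\tri\EE[Z1_H]$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the source, the channel and parameters declared fixed, but not on $n$ or $\epsilon$. The same holds for the threshold implicit in ``large $n$''.

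\section{Converse Bounds for Nonanticipative Codes}

In this section we give two lower bounds on the distortion level. The first accounts for the term $\log n$ in (\ref{intro1}), and the second for the term $L$.

\subsection{The Cost of the Horizon}

\begin{theorem}[Logarithmic converse]\label{thm:conv}
Consider (S1). Fix $\epsilon_0\in(0,1)$ and a compact set of powers in $(0,\infty)$. For large $n$, every $(n,d,\epsilon,P)$ code with $P$ in this set and $0<\epsilon\le\epsilon_0$ satisfies
\[
nd\ \ge\ nD_\epsilon+D_\epsilon(1+\alpha^2D_\epsilon)\log n-C\sqrt{\log n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The proof conditions on success, as in the change of measure method \cite{tw}, and compares the result with a reference law built from the matched linear code. The logarithm comes from an anticoncentration estimate, as in the redundancy of lossy source codes \cite{kont}. The main difficulty is a martingale of typical size $\sqrt n$ in the log-likelihood ratio, whose mean is shifted by the conditioning. We show that a code can correlate its success with this martingale only by spending energy on paths that later fail, or by departing from the reference law on paths that succeed. Either loss exceeds the gain, up to a constant.

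\subsection{The Cost of Reliability}

A single large innovation can exhaust the remaining distortion allowance, and the code has only one channel use in which to report it.

\begin{lemma}[One-sample converse]\label{lem:one}
Consider (S2), a fixed $P$, and an $(n,d,\epsilon,P)$ code with $n\ge2$ and $0<\epsilon\le1$. If $t\le n$, $s\le nd$ and $\PP\{S_{t-1}\ge s\}\ge q>0$, then
\[
nd\ \ge\ s+2\sigma_t^2L-C\big(\sqrt L+\log(n/q)\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma_tU$ be the component of $W_t$ along a top eigenvector of its covariance. Then $U\sim N(0,1)$ is independent of the $\sigma$-algebra $\mathcal H$ generated by $\Omega$, $X^{t-1}$, $B^{t-1}$ and the orthogonal part of $W_t$. Put $u=\sqrt{nd-s}/\sigma_t$ and
\[
H=\{S_{t-1}\ge s,\ u<|U|\le u+1\},\qquad \beta=\PP(H)\ge cq\,e^{-(u+1)^2/2}.
\]
Condition on $\mathcal H$ and $|U|$. On $H$, the sample $X_t$ has two equally likely values, more than $2\sqrt{nd-s}$ apart. Hence every value of $B_t$ leads to $S_t>nd$ for at least one of them.

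Let $a_+,a_-$ be the two corresponding inputs. The relative entropy between the two output laws is at most $C(|a_+|^2+|a_-|^2)$. The Bretagnolle-Huber inequality \cite[Lemma 2.6]{tsy} states that for probability densities $f,g$,
\begin{equation}\label{BH}
\int\min(f,g)\ge\tfrac12\exp\big(-\mathbb D(f\|g)\big).
\end{equation}
So on $H$ the conditional probability of excess distortion is at least $\frac14\exp(-C\,\EE[|A_t|^2\mid\mathcal H,|U|])$. By Jensen's inequality,
\begin{equation}\label{jensen}
\epsilon\ \ge\ \frac\beta4\exp\big(-C\,\EE[|A_t|^2\mid H]\big)\ \ge\ \frac\beta4\exp(-CnP/\beta).
\end{equation}
Thus $\log(e/\epsilon)\le Cn/\beta$, which gives $(u+1)^2\ge2L-2\log(Cn/q)$. Either $u^2\ge2L$, or $u^2\ge2L-2\sqrt{2L}-1-2\log(Cn/q)$. Since $\sigma_t\le\sigma_1$, the claim follows.
\end{proof}

\begin{remark}[Role of the power constraint]\label{rem:peak}
If $T_n\le nP$ is required almost surely, the first inequality in (\ref{jensen}), with $t=1$ and $s=0$, gives $\epsilon\ge e^{-Cn(1+d)}$. Decay faster than exponential therefore relies on the constraint being on $\EE T_n$, as it is in \cite{skc}.
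\end{remark}

\section{JSCC Design Based on the Accumulated Distortion}

In this section we give three constructions. The first removes the fluctuations of order $\sqrt n$ from the matched linear code. The second raises the reliability of a given code. The third supplies a starting code when no matched one is available.

\subsection{A Self-Correcting Linear Code}

We divide the horizon into stages of halving length. At the start of a stage, one channel use reports the current deviation of the distortion, and both ends retune the linear code to cancel it. Cancelling a deviation of order $\sqrt m$ over $m$ samples has bounded expected cost, and there are $O(\log n)$ stages. Corrections with a logarithmic total cost are familiar in dynamic pricing \cite{jasin}, and feedback is used to steer fluctuations of order $\sqrt n$ in channel coding in \cite{wsa}.

\begin{lemma}[Self-correction]\label{lem:self}
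Consider (S1). Fix $a>0$ and a compact set of powers in $(0,\infty)$. For large $n$ and every $P$ in this set, there is a deterministic code with
\[
\EE T_n\le nP+C\log n,\qquad \PP\Big\{S_n>nD(P)+C\log n\ \text{ or }\ \max_t|A_t|>n\Big\}\le n^{-a}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:self}.
\end{proof}

\subsection{Amplification of Reliability}

Rare alarms of large amplitude are a standard device for Gaussian channels with feedback \cite{zig,gn,mgw}. There, an alarm revokes a wrong decision. A nonanticipative decoder cannot revoke anything, so the alarm must precede the damage. We therefore confine ordinary reproductions to a small ball known to the encoder, which raises an alarm whenever some point of the ball would violate the distortion level. A second, cheaper alarm keeps the ball close to the source prediction. This makes the first alarm as rare as Lemma~\ref{lem:one} permits.

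\begin{lemma}[Amplification]\label{lem:amp}
Consider (S2) and put $a_0=20\kappa+5$. Let $n$ be large, $L\ge0$, $N=n+L$, $\ell=\log N$, and $0=s_0\le s_1\le\cdots\le s_n$. Suppose that a code with a deterministic decoder satisfies
\begin{equation}\label{amphyp}
\PP\{|A_t|>N\ \text{ or }\ S_t>s_t\ \text{ for some }t\le n\}\le N^{-a_0}.
\end{equation}
Then there is a code whose expected energy $\EE T_n$ is larger by at most one, and for which
\[
S_n\le\max_{1\le k\le n}\{s_{k-1}+2\sigma_k^2L\}+C\big(\ell+\sqrt{\ell L}\big)
\]
with probability at least $1-\exp(-e^L)$. The constant $C$ and the threshold on $n$ depend only on the source and the channel.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

\subsection{Sources Not Matched to the Channel}

\begin{lemma}[Repetition of a short code]\label{lem:rep}
Consider (S2) or (S3), and fix $P$ and $\eta>0$. For large $n$ there is a code with a deterministic decoder such that $|A_t|\le C$ for all $t$, $\EE T_n\le n(P-c)$, and
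\[
\PP\{S_t>tD^*(P)+\eta n\ \text{ for some }t\le n\}\le e^{-cn}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\section{Coding Theorems and Examples}

In this section we combine the bounds and the constructions for each of the three sources.

\subsection{Example 1: Scalar Gauss-Markov Source}

\begin{theorem}[Minimum excess distortion]\label{thm:scalar}
Consider (S1), and fix $P$ and $\epsilon_0\in(0,1)$. For large $n$ and all $0<\epsilon\le\epsilon_0$, with $L=\log\log(e/\epsilon)$ and $\ell=\log(n+L)$,
\begin{gather}
c(\log n+L)\ \le\ n\big(D^o(n,\epsilon,P)-D_\epsilon\big)\ \le\ C(\log n+L),\label{main1}\\
\Big|\,nD^o(n,\epsilon,P)-\max\Big\{nD_\epsilon+2L,\ \frac{2L}{1-\alpha^2}\Big\}\Big|\ \le\ C\big(\ell+\sqrt{\ell L}\big).\label{main2}
\end{gather}
\end{theorem}
\begin{proof}
{\it Lower bounds.} Take an $(n,d,\epsilon,P)$ code. Theorem~\ref{thm:conv} gives
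\begin{equation}\label{low1}
nd\ge nD_\epsilon+c\log n.
\end{equation}
The first $n-1$ steps form a code of power $nP/(n-1)$. Theorem~\ref{thm:conv}, applied to it with excess probability $1/n$, shows that
\[
\PP\Big\{S_{n-1}>(n-1)D\Big(\frac{n^2P}{(n-1)^2}\Big)\Big\}>\frac1n .
\]
The threshold here is at least $nD(P)-C\ge nD_\epsilon-C$. Lemma~\ref{lem:one} with $t=n$, $s=nD_\epsilon-C$ and $q=1/n$ now gives
\begin{equation}\label{low2}
nd\ge nD_\epsilon+2L-C(\sqrt L+\log n).
\end{equation}
With $t=1$, $s=0$ and $q=1$ it gives $nd\ge2L/(1-\alpha^2)-C(\sqrt L+\log n)$. These two inequalities prove the lower bound in (\ref{main2}). A convex combination of (\ref{low1}) and (\ref{low2}), with a small fixed weight on (\ref{low2}), proves the lower bound in (\ref{main1}).

{\it Upper bounds.} The encoder stays silent throughout with probability $\epsilon-\epsilon/n$, as in \cite{ycdp,tfT}. It then suffices to find a code with excess probability $\epsilon/n$ and expected energy at most
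\begin{equation}\label{budget}
\frac{nP}{1-\epsilon+\epsilon/n}=\frac{nP}{1-\epsilon}-O(1).
\end{equation}
We use Lemma~\ref{lem:amp} with $L_1=\log\log(en/\epsilon)$ in place of $L$. Since $L\le L_1\le L+\log(1+\log n)$, this only changes the constant in (\ref{main2}).

If $L\le n^2$, then $N=n+L_1\le n^3$. Take the code of Lemma~\ref{lem:self} with $a=3a_0$ and power $P/(1-\epsilon)-C'n^{-1}\log n$. For large $C'$, its expected energy is at least one unit below (\ref{budget}). It satisfies (\ref{amphyp}) with $s_k=nD_\epsilon+C\log n$ for $k\ge1$.

If $L>n^2$, take the code $A_t=Y_t=0$. By the Gaussian tail bound (\ref{LM}), it satisfies (\ref{amphyp}) with $s_k=C(n+\ell)\le C(\sqrt L+\ell)$ for $k\ge1$.

In both cases Lemma~\ref{lem:amp} gives the upper bound in (\ref{main2}). That in (\ref{main1}) follows because $\ell\le\log n+L$.
\end{proof}

\noi{\bf Special cases.}
\begin{itemize}
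\item[{\bf(1)}] \underline{Fixed probability.} For fixed $\epsilon\in(0,1)$, $D^o=D_\epsilon+\Theta(\log n/n)$. The limit is approached from above, and there is no term of order $n^{-1/2}$ of either sign.
\item[{\bf(2)}] \underline{Very small probability.} For $\epsilon=\exp(-n^k)$ with any fixed $k>0$, $D^o=D(P)+\Theta(\log n/n)$.
\item[{\bf(3)}] \underline{Memoryless source.} For $\alpha=0$ and fixed $d>1/(1+P)$, (\ref{main2}) gives
\[
\log\log\frac1{\epsilon^o(n,d,P)}=\frac n2\Big(d-\frac1{1+P}\Big)+O\big(\sqrt{n\log n}\big).
\]
\end{itemize}

\subsection{Example 2: Multidimensional and Partially Observed Gaussian Sources}

\begin{theorem}[Exact double exponent]\label{thm:vector}
For (S2), every $P>0$ and every $d>D^*(P)$, the limit (\ref{intro2}) holds.
\end{theorem}
\begin{proof}
{\it Converse.} Take an $(n,d,\epsilon,P)$ code. Lemma~\ref{lem:one} with $t=1$ gives $L\le nd/(2\sigma_1^2)+o(n)$.

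Next fix $\eta>0$, and put $s=n(D^*(P)-\eta)$ and $q=\PP\{S_{n-1}\ge s\}$. Let $Y_t'$ be the projection of $Y_t$ onto the ball of radius $R$ about the origin. Then
\[
|X_t-Y_t'|^2\le\min\big\{|E_t|^2+4|X_t|^21_{\{|X_t|>R\}},\ (|X_t|+R)^2\big\}.
\]
If $s\le0$ then $q=1$. Otherwise, use the first bound on $\{S_{n-1}<s\}$, and the second bound with the Cauchy-Schwarz inequality on its complement. This gives
\[
(n-1)D^*(P)\le s+4n\,\EE[|X_1|^2;|X_1|>R]+n\sqrt{q\,\EE(|X_1|+R)^4}.
\]
With $R$ a large constant, we obtain $q\ge c$ for large $n$. Lemma~\ref{lem:one} with $t=n$ now gives $L\le n(d-D^*(P)+\eta)/(2\sigma_\infty^2)+o(n)$. Let $\eta\to0$.

{\it Achievability.} Let $\gamma>0$ be smaller than the right side of (\ref{intro2}). Choose $\eta>0$ and $k_0$ so that
\[
2\sigma_1^2\gamma+3\eta<d,\qquad D^*(P)+2\sigma_{k_0}^2\gamma+3\eta<d .
\]
The code of Lemma~\ref{lem:rep} satisfies (\ref{amphyp}) with $L=\gamma n$ and $s_k=kD^*(P)+\eta n$ for $k\ge1$. Treating $k\le k_0$ and $k>k_0$ separately, we get $s_{k-1}+2\sigma_k^2L\le n(d-\eta)$ for large $n$. Lemma~\ref{lem:amp} yields an $(n,d,\exp(-e^{\gamma n}),P)$ code.
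\end{proof}

The two terms in (\ref{intro2}) correspond to the last sample, where the least allowance remains, and the first sample, which is the least predictable.

\subsection{Example 3: Binary Symmetric Markov Source}

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most one. For (S3), put
\[
\psi(\tau)\tri\tau\big(1-D^*(P/\tau)\big),\qquad 0<\tau\le1 .
\]
The function $h=\frac12-D^*$ is nonnegative and concave. Hence $\psi(\tau)=\tau/2+\tau h(P/\tau)$ is continuous and strictly increasing, with $\psi(0+)=0$.

\begin{theorem}[Exact height of the tower]\label{thm:binary}
For (S3), every $P>0$ and every $d\in(D^*(P),1)$,
\[
\lim_{n\to\infty}\frac1n\log^*\frac1{\epsilon^o(n,d,P)}=1-\tau^*,\qquad\text{where }\psi(\tau^*)=1-d .
\]
\end{theorem}
\begin{proof}
{\it Converse.} Fix $\tau\in(0,\tau^*)$ and let $k=\lfloor\tau n\rfloor$. The expected number of correct reproductions up to time $k$ is at most $n\psi(k/n)\le n\psi(\tau)$. By Markov's inequality, this number is less than $n(1-d)$ on an event of probability $q_k\ge c$. Let $q_t$ be the probability that this event occurs and that $Y_{k+1},\ldots,Y_t$ are all wrong. Then $\epsilon\ge q_n$.

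Given $\Omega$ and the past, each value of $X_t$ has probability at least $\min(p,1-p)$. Hence (\ref{BH}) and Jensen's inequality give $q_t\ge cq_{t-1}\exp(-Cn/q_{t-1})$, as in (\ref{jensen}). Thus $1/q_t\le\exp(C_1n/q_{t-1})$ for a constant $C_1$. The numbers $y_t=2C_1n/q_t$ satisfy $y_t\le y_{t-1}e^{y_{t-1}/2}\le e^{y_{t-1}}$, and $y_k=O(n)$. Therefore $\log^*(1/\epsilon)\le n-k+o(n)$.

{\it Achievability.} Fix $\tau\in(\tau^*,1)$ and put
\[
\eta=\psi(\tau)-(1-d)>0,\qquad k=\lceil\tau n\rceil,\qquad s=n\tau D^*(P/\tau)+\eta n=nd-n(1-\tau).
\]
Let $H_0=n$ and $H_{j+1}^2=\exp(H_j^2/16)$. Up to time $k$, the encoder runs the code of Lemma~\ref{lem:rep} with power $P/\tau$ and tolerance $\eta/2$. If $S_k\le s$, it is then silent, and $S_n\le nd$ in any case.

If instead $S_t$ exceeds $s$ at some time $t\le k$, the encoder raises an alarm. From then on it sends $\pm H_j$ according to the current source bit, where $j$ counts the errors since the alarm. At all times the decoder decides by the sign of $B_t$ if $|B_t|>n/2$. Otherwise it uses the decoder of Lemma~\ref{lem:rep}, or a fixed symbol after time $k$.

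The inputs of the initial code are bounded, so the alarm has probability at most $e^{-cn}$. An error occurs at amplitude $H_j$ with probability at most $ne^{-H_j^2/8}$. The expected energy spent after the alarm is therefore at most
\[
n^3e^{-cn}+\sum_{j<n}n^2e^{-H_j^2/16}=o(1),
\]
and the power constraint holds for large $n$. Excess distortion requires an error at amplitude $H_j$ with $j=\lfloor n(1-\tau)\rfloor-1$, which has probability at most $H_{j+1}^{-2}$. Since $H_{i+1}^2/32\ge\exp(H_i^2/32)$ for all $i$, we obtain $\log^*(1/\epsilon)\ge n(1-\tau)-O(1)$.

Letting $\tau\to\tau^*$ in both parts completes the proof.
\end{proof}

\section{Conclusion}

For the scalar Gauss-Markov source, feedback and an expected power constraint allow a nonanticipative code to meet its optimal average distortion with very high probability, at an excess of order $\log n/n$. This order is optimal. At a fixed level above the optimal average distortion, the best excess distortion probability is doubly exponential for the Gaussian sources (S2), and its reciprocal is a tower of linear height for the BSMS($p$). The codes use noiseless feedback and rare inputs of very large amplitude, and Remark~\ref{rem:peak} shows that the Gaussian decay is at best exponential under an almost sure energy constraint. The exact coefficient of $\log n$ in (\ref{main1}) remains open.

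\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Abbreviate
\[
P'=\frac P{1-\epsilon},\quad D=D_\epsilon,\quad\lambda=1+\alpha^2D,\quad\mu=\frac1{2D\lambda},\quad\nu=\frac1{2(1+P')}.
\]
These numbers are bounded above and away from zero, and $\lambda/D=1+P'$. Let $G=\{S_n\le nd\}$ and $\pi=\PP(G)\ge1-\epsilon$. Write $\bar\PP$ and $\bar\EE$ for probability and expectation given $G$.

\noi{\it Step 1: The reference law.} Define $F_n=E_n$ and
\begin{equation}\label{F}
F_t=E_t-\frac{\alpha D}\lambda(X_{t+1}-\alpha Y_t)=\frac{E_t-\alpha DW_{t+1}}\lambda,\qquad t<n.
\end{equation}
For fixed $(\Omega,B^n)$, the map $X^n\mapsto F^n$ is affine. Its linear part is upper bidiagonal with unit diagonal, so it has determinant one and norm at most $C$.

Define a law $\QQ$ of $(\Omega,B^n,X^n)$ as follows. The variables $\Omega,B_1,\ldots,B_n,F_1,\ldots,F_n$ are independent, $\Omega$ has its original law, and
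\[
B_t\sim N(0,1+P'),\qquad F_t\sim N(0,D/\lambda)\ \ (t<n),\qquad F_n\sim N(0,D\lambda).
\]
Under $\PP$, the density of $(X^n,B^n)$ given $\Omega$ is the product of the Gaussian densities of $X_1,W_2,\ldots,W_n$ and of the $V_t=B_t-A_t$. Expanding the squares,
\begin{align*}
\nu B_t^2-\frac{V_t^2}2&=\nu(A_t^2-P')+m_t,& m_t&\tri2\nu A_tV_t-\nu P'(V_t^2-1),\\
\frac{\lambda F_t^2}{2D}-\frac{W_{t+1}^2}2&=\mu(E_t^2-D)+m_t',& m_t'&\tri-\frac\alpha\lambda E_tW_{t+1}-\frac{W_{t+1}^2-1}{2\lambda}\quad(t<n).
\end{align*}
Let $M=\sum_{t\le n}m_t+\sum_{t<n}m_t'$. Since $\lambda/D=1+P'$, the normalizing constants contribute only $\log(\lambda/\sigma_1)$, and
\begin{equation}\label{LR}
\log\frac{d\PP}{d\QQ}=\mu(S_n-nD)+\nu(T_n-nP')+M-\frac{X_1^2}{2\sigma_1^2}+\mu D+\log\frac\lambda{\sigma_1}.
\end{equation}
Every term is integrable under $\bar\PP$. Put
\[
K=\mathbb D(\bar\PP\|\QQ)=\bar\EE\log\frac{d\PP}{d\QQ}+\log\frac1\pi,\qquad\Gamma=\frac{\EE[T_n;G^c]}\pi .
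\]
The power constraint gives $\bar\EE T_n\le nP'-\Gamma$. Hence (\ref{LR}) implies
\begin{equation}\label{Psi}
\Psi\tri K+\mu\,\bar\EE[nd-S_n]+\nu\Gamma\ \le\ \mu n(d-D)+\bar\EE M+C.
\end{equation}
The three terms of $\Psi$ are nonnegative.

\noi{\it Step 2: Successful paths use energy steadily.} Define $\gamma>0$ by $(1+\gamma)^2=1+P'/4$. With maxima over $0\le t\le n$, and over $t<n$ in the last case, let
\begin{align*}
\Xi_1&=\max_t\sum_{s\le t}(1+P'/2-B_s^2),&\Xi_2&=\max_t\sum_{s\le t}(F_s^2-2D\lambda),\\
\Xi_3&=\max_t\sum_{s\le t}(V_s^2-1-\gamma),&\Xi_4&=\max_t\sum_{s\le t}(W_{s+1}^2-2).
\end{align*}
Consider the first two under $\QQ$ and the last two under $\PP$. In each case the summands are independent, are affine in the square of a Gaussian variable of bounded variance, and have mean at most $-c$. So there is a constant $c_0>0$ such that the exponential of $2c_0$ times the partial sum is a supermartingale. By the maximal inequality, $e^{c_0\Xi_i}$ has mean at most $2$ under the respective law.

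We use the Donsker-Varadhan inequality
\begin{equation}\label{DV}
\bar\EE f\le K+\log\EE_\QQ[e^f;G]
\end{equation}
for $\Xi_1,\Xi_2$, and the bound $\bar\PP\le\PP/\pi$ for $\Xi_3,\Xi_4$. With $\Xi=\sum_i\Xi_i$, they give
\begin{equation}\label{Xi}
\bar\EE\,\Xi\le C(1+K).
\end{equation}
Summing $B_s^2\le(1+\gamma)V_s^2+(1+1/\gamma)A_s^2$ over $s\le t$ gives
\[
P't/4\le\Xi_1+(1+\gamma)\Xi_3+(1+1/\gamma)T_t .
\]
By (\ref{F}), $E_s^2\le C(F_s^2+W_{s+1}^2)$ for $s<n$, and $E_n=F_n$. So $S_t\le C(t+\Xi)$. Consequently, there is a constant $C_0$ such that on every path
\begin{equation}\label{steady}
t+S_t\le C_0(T_t+\Xi),\qquad t\le n.
\end{equation}

\noi{\it Step 3: The conditional mean of $M$.} Say that $m_t$ is of the first kind if $t\le2C_0T_t$, and that $m_t'$ is of the first kind if $t+S_t\le2C_0T_t$. All other terms are of the second kind. Give $m_t$ the weight $1+A_t^2$, and $m_t'$ the weight $1+E_t^2$. For $i=1,2$, let $M^{(i)}$ be the sum of the terms of the $i$th kind and $\Sigma^{(i)}$ the sum of their weights.

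Considering the last $m_t$ and the last $m_t'$ of the first kind gives $\Sigma^{(1)}\le(1+4C_0)T_n$. If a term with index $t$ is of the second kind, then $2C_0T_t<t+S_t$. By (\ref{steady}), it follows that $t+S_t\le2C_0\Xi$ and $T_t\le\Xi$. Taking the last such $t$ gives $\Sigma^{(2)}\le(1+4C_0)\Xi$.

Starting from $(\Omega,X_1)$, reveal the independent standard normal variables $V_1,W_2,V_2,W_3,\ldots,V_n$ in this order. The input $A_t$ and the kind of $m_t$ are known before $V_t$. The error $E_t$ and the kind of $m_t'$ are known before $W_{t+1}$. For $Z\sim N(0,1)$, real $x$ and $|y|\le1/4$,
\[
\EE e^{xZ+y(Z^2-1)}=\frac{e^{-y}}{\sqrt{1-2y}}\exp\Big(\frac{x^2}{2(1-2y)}\Big)\le e^{x^2+2y^2}.
\]
Successive conditioning therefore gives $\EE\exp(\pm\theta M^{(i)}-C\theta^2\Sigma^{(i)})\le1$ for $0<\theta\le\theta_0$, where $\theta_0>0$ is a constant. Since $x1_H\le e^x$ for any event $H$, we obtain
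\begin{align*}
-\EE[M^{(1)};G^c]&\le C\theta\,\EE[T_n;G^c]+1/\theta,\\
\EE[M^{(2)};G]&\le C\theta\,\EE[\Xi;G]+1/\theta.
\end{align*}
Because $\EE\Sigma^{(1)}<\infty$, $M^{(1)}$ is a sum of square integrable martingale differences. Hence $\EE[M^{(1)};G]=-\EE[M^{(1)};G^c]$. Adding the two bounds, dividing by $\pi$ and using (\ref{Xi}),
\[
\bar\EE M\le C\theta(1+K+\Gamma)+C/\theta\le C\theta(1+\Psi)+C/\theta .
\]
Take $\theta=\theta_0/\sqrt{1+\Psi}$. Then (\ref{Psi}) becomes
\begin{equation}\label{Psi2}
\mu n(d-D)\ge\Psi-C\sqrt{1+\Psi}.
\end{equation}

\noi{\it Step 4: Anticoncentration.} Under $\QQ$ and given $(\Omega,B^n)$, the vector $(E_1,\ldots,E_n)$ is Gaussian. By Step 1, the eigenvalues $v_i$ of its covariance are at least $c$. So $S_n$ has the law of $\sum_iv_i(Z_i+b_i)^2$, with independent standard normal $Z_i$ and some real $b_i$. Its characteristic function at $u$ has modulus at most
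\[
\prod_i(1+4v_i^2u^2)^{-1/4}\le(1+4c^2u^2)^{-n/4}.
\]
By Fourier inversion, $S_n$ has a density bounded by $C/\sqrt n$ under $\QQ$. Applying (\ref{DV}) to $f=-\mu(nd-S_n)$ gives
\[
\Psi\ \ge\ -\log\EE_\QQ\big[e^{-\mu(nd-S_n)};S_n\le nd\big]\ \ge\ \tfrac12\log n-C.
\]
The right side of (\ref{Psi2}) is increasing for large $\Psi$, and $1/(2\mu)=D\lambda$. This proves the theorem.\qed

\section{Proof of Lemma~\ref{lem:self}}\label{app:self}

We use the following tail bound \cite[Lemma 1]{lm}. If $\mathbf g$ is a centered Gaussian vector in $\mathbb R^m$ whose covariance has norm at most $v$, then for $x>0$
\begin{equation}\label{LM}
\PP\Big\{\big||\mathbf g|^2-\EE|\mathbf g|^2\big|>2v(\sqrt{mx}+x)\Big\}\le2e^{-x}.
\end{equation}

\noi{\it The linear rule.} For $0<\delta<\sigma_1^2$, put $\lambda=1+\alpha^2\delta>\delta$ and $g=\sqrt{1/\delta-1/\lambda}$. The matched rule with target $\delta$ \cite[Section V]{skc} is
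\[
A_t=g(X_t-\alpha Y_{t-1}),\qquad Y_t=\alpha Y_{t-1}+g\delta B_t.
\]
Under this rule, $A_t=g(\alpha E_{t-1}+W_t)$ and
\[
E_t=\beta E_{t-1}+(\delta/\lambda)W_t-g\delta V_t,\qquad\beta=\alpha\delta/\lambda,\quad|\beta|\le|\alpha|.
\]
The stationary variance of $E_t$ is $\delta$, and the stationary power is $g^2\lambda=1/\delta-1+\alpha^2$. Write $D=D(P)$. Fix $\eta>0$ so that $[D-\eta,D+\eta]$ stays in a compact subset of $(0,\sigma_1^2)$ for all the powers considered.

\noi{\it The code.} Let $b$ be a large constant, and choose $k$ with $b\log n\le n2^{-k}<2b\log n$. Divide time into $k$ stages, of lengths $m_j=\lceil n2^{-j}\rceil$ for $2\le j\le k$ and $m_1=n-\sum_{j\ge2}m_j$. For large $n$ we have $m_j\ge b\log n$ and $m_{j-1}\le4m_j$.

Set $R_0=0$. At the first instant of stage $j$, the encoder sends $R_{j-1}/\sqrt{m_j}$ and the decoder outputs zero. Let $V_j^*$ be the noise at that instant. Dividing the channel output by $\sqrt{m_j}$, both ends obtain
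\[
v_j=R_{j-1}/m_j+V_j^*/\sqrt{m_j}.
\]
Let $u_j$ be the point of $[-\eta,\eta]$ nearest to $v_j$. For the rest of the stage, both ends use the linear rule with target $\delta_j=D-u_j$. At the end of the stage the encoder computes
\[
\zeta_j=\sum_{t\in\text{stage }j}E_t^2-m_j\delta_j,\qquad R_j=\zeta_j-\sqrt{m_j}\,V_j^*.
\]
If $u_j=v_j$, the distortion of stage $j$ equals $m_jD+R_j-R_{j-1}$. If this holds for every $j$, then
\begin{equation}\label{tele}
S_n=nD+R_k.
\end{equation}

\noi{\it Estimates for one stage.} Condition on everything up to and including the first instant of stage $j$, and let $x$ be the source sample at that instant. The vector of errors in the stage is $x\mathbf b+\mathbf g$, where $\mathbf b=(\beta^i)_{0\le i<m_j}$. Here $\mathbf g$ is centered Gaussian, with coordinate variances $\delta_j(1-\beta^{2i})$ and covariance of norm at most $C$. Hence
\[
\zeta_j=(x^2-\delta_j)|\mathbf b|^2+2x\langle\mathbf b,\mathbf g\rangle+\big(|\mathbf g|^2-\EE|\mathbf g|^2\big),\qquad|\mathbf b|\le C,
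\]
where the expectation is conditional. Unconditionally, $x\sim N(0,\sigma_1^2)$. It follows that
\begin{equation}\label{mom}
|\EE R_j|\le C,\qquad\EE R_j^2\le Cm_j.
\end{equation}
By (\ref{LM}) and a union bound, there is a constant $C_1$, independent of $b$, such that with probability at least $1-n^{-a}$ the following hold for all $j$ and $t$:
\[
|R_j|\le C_1\big(\sqrt{m_j\log n}+\log n\big),\qquad|V_j^*|\le C_1\sqrt{\log n},\qquad|W_t|\le C_1\sqrt{\log n}.
\]

\noi{\it Distortion.} On this event, $|v_j|\le C_1(3b^{-1/2}+b^{-1})\le\eta$ if $b$ is large. Then (\ref{tele}) gives $S_n\le nD+C\log n$. The first input of each stage is $O(\sqrt{\log n})$. Every other input is at most $g(\sqrt{S_n}+|W_t|)\le n$ in absolute value.

\noi{\it Energy.} By (\ref{mom}), the first input of a stage has bounded expected energy. Under the conditioning above, the remaining inputs have total expected energy at most
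\[
m_j(1/\delta_j-1+\alpha^2)+Cx^2\le m_j\big(P+u_j/D^2+Cu_j^2\big)+Cx^2.
\]
We have $|u_j|\le|v_j|$ and $|u_j-v_j|\le v_j^2/\eta$. By (\ref{mom}), $m_j|\EE v_j|\le C$ and $m_j\EE v_j^2\le C$. So stage $j$ uses expected energy at most $m_jP+C$. Since $k\le\log_2n$, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

A superscript $0$ marks the inputs, outputs and distortion of the given code.

\noi{\it Parameters.} Let $U_t=(X_t,\Pi_{t+1})\in\mathbb R^{2\kappa}$. This Gaussian vector has bounded covariance and is known to the encoder at time $t$. Round it, with error at most $1/n$, to a cubic lattice of spacing proportional to $1/n$. Number the lattice points $1,2,\ldots$ in order of nondecreasing norm, and let $J_t$ be the number of the rounded point. Then $J_t\le(Cn(1+|U_t|))^{2\kappa}$. For large $n$, $|U_t|\le N$ implies $J_t\le\bar J\tri N^{5\kappa}$.

Put $r=C_1\sqrt\ell$ and $\xi_t=\max(|W_t|-r,0)$, with $C_1$ so large that $r\ge1$ and, for all $t$,
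\begin{equation}\label{r}
\PP\{|U_t|>r\}\le N^{-a_0-1},\qquad\EE\exp\big(\xi_t^2/(2\sigma_t^2)\big)\le1+1/n.
\end{equation}
To see that the second condition can be met, note that $|W_t|/\sigma_t$ is stochastically dominated by the norm of a standard normal vector in $\mathbb R^\kappa$. With $w=r/\sigma_t\ge r/\sigma_1\ge1$, the expectation is at most
\[
1+C\int_w^\infty u^{\kappa-1}e^{(u-w)^2/2-u^2/2}\,du\le1+Cw^\kappa e^{-w^2/2}.
\]
Finally, set $H_1=8N$, $H_2=8H_1\bar Je^{L/2}$, and
\[
\bar S=\max_{1\le k\le n}\Big\{s_{k-1}+9r^2+\Big(\sigma_k\sqrt{2(L+a_0\ell)}+5r\Big)^2\Big\}.
\]
The number $\bar S+1$ is at most the bound on $S_n$ in the lemma.

\noi{\it Decoder.} The decoder keeps a center $z_t$, with $z_1=0$. Let $\mathrm{pr}_t$ be the projection onto the closed ball of radius $2r$ about $z_t$, and let $b_t$ be the first coordinate of $B_t$.
\begin{itemize}
\item If $b_t<H_1/2$, it outputs $\mathrm{pr}_t(Y_t^0)$ and sets $z_{t+1}=0$.
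\item If $H_1/2\le b_t<H_2/2$, it finds the lattice point $(\tilde X,\tilde\Pi)$ whose number is nearest to $b_t/H_1$. It outputs $\mathrm{pr}_t(\tilde X)$ and sets $z_{t+1}=\tilde\Pi$.
\item If $b_t\ge H_2/2$, it does the same with $b_t/H_2$, but outputs $\tilde X$ without projection.
\end{itemize}

\noi{\it Encoder.} The encoder has modes $0,1,2$. It starts in mode $0$ and never returns to a lower mode. By feedback it knows $z_t$ and $S_{t-1}$. After seeing $X_t$, it moves to mode $2$ if
\begin{equation}\label{test}
|U_t|>N\quad\text{or}\quad S_{t-1}+(|X_t-z_t|+2r)^2>\bar S.
\end{equation}
If it is still in mode $0$, it moves to mode $1$ if $|A_t^0|>N$, or $|U_t|>r$, or $S_{t-1}^0>s_{t-1}$. In mode $0$ it then sends $A_t^0$. In mode $i\in\{1,2\}$ it sends $H_iJ_t$ on the first coordinate and zero on the others.

\noi{\it Reliability.} Suppose that $|V_t|<H_2/4$ for all $t$. In modes $0$ and $1$ we have $|A_t|\le H_2/8$. Then $b_t<H_2/2$, so $Y_t$ lies in the ball, and $S_t\le\bar S$ because (\ref{test}) failed. In mode $2$, $J_t$ is decoded correctly and $|E_t|\le1/n$. Thus $S_n\le\bar S+1$. Since $H_2^2\ge N^2e^L$, the assumption on the noise fails with probability at most $Cn\exp(-cN^2e^L)\le\exp(-e^L)$.

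\noi{\it Probability of mode $2$.} Let $\mathcal E$ be the event that $|V_t|\le N$ and $|U_t|\le N$ for all $t$, and that
\[
\sum_{j=k}^n\xi_j^2\le2\sigma_k^2(L+a_0\ell)\qquad\text{for all }k\le n.
\]
The $\xi_j$ are independent, and $\sigma_j\le\sigma_k$ for $j\ge k$. By (\ref{r}) and Markov's inequality,
\begin{equation}\label{E}
\PP(\mathcal E^c)\le Cne^{-cN^2}+ne^{1-L}N^{-a_0}\le3ne^{-L}N^{-a_0}.
\end{equation}
We claim that mode $2$ is never entered on $\mathcal E$. Assume that it has not been entered before time $t$. Then at each earlier time the decoder has recognized the mode, and in mode $1$ it has found the correct lattice point. Hence $|z_j-\Pi_j|\le r$ for all $j\le t$. Indeed, after a step in mode $0$ we have $z_j=0$ and $|\Pi_j|\le|U_{j-1}|\le r$, and after a step in mode $1$ the distance is at most $1/n$. Consequently
\begin{equation}\label{center}
|X_j-z_j|\le\xi_j+2r,\qquad j\le t.
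\end{equation}

Let $k$ be the first time in mode $1$ if there is one before $t$, and let $k=t$ otherwise. For $j<k$ we have $z_j=0$ and $|X_j|\le r$. So the projection does not increase the error, and the error is at most $3r$. If $k\ge2$, then $S_{k-2}^0\le s_{k-2}$, because time $k-1$ is in mode $0$. In all cases, therefore, $S_{k-1}\le s_{k-1}+9r^2$.

For $k\le j<t$, (\ref{center}) and the fact that the projection is $1$-Lipschitz give $|E_j|\le\xi_j+1/n$. Therefore
\begin{align*}
S_{t-1}+(|X_t-z_t|+2r)^2&\le s_{k-1}+9r^2+\sum_{j=k}^{t-1}(\xi_j+1/n)^2+(\xi_t+4r)^2\\
&\le s_{k-1}+9r^2+\Big(\Big(\sum_{j=k}^t\xi_j^2\Big)^{1/2}+5r\Big)^2\le\bar S.
\end{align*}
So (\ref{test}) fails at time $t$, which proves the claim.

\noi{\it Energy.} Run the two codes with the same source, noise and seed. While the encoder is in mode $0$, their channel inputs and outputs coincide. Hence the expected energy spent in mode $0$ is at most that of the given code. By (\ref{amphyp}) and (\ref{r}), mode $1$ is entered with probability at most $2N^{-a_0}$. Using (\ref{E}), the expected energy spent in modes $1$ and $2$ is at most
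\[
2N^{-a_0}nH_1^2\bar J^2+H_2^2\sum_{t\le n}\Big(\bar J^2\,\PP(\mathcal E^c)+\EE[J_t^2;|U_t|>N]\Big)\le CN^{20\kappa+4-a_0}+N^Ce^{L-cN^2}.
\]
Since $L\le N$ and $a_0=20\kappa+5$, this is at most one for large $n$.\qed

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

By continuity of $D^*$, there is a code of some length $m$ with $\EE T_m<mP$ and $\EE S_m<m(D^*(P)+\eta/4)$. Replace its decoder by the conditional mean for (S2), or by the maximum a posteriori rule for (S3). The decoder is then deterministic, and the distortion has not increased.

For (S2), project the reproductions onto a large ball. Then, for either source, let the encoder fall silent from the first time its input would exceed a large constant. The energy does not increase, and by dominated convergence each of these two changes preserves the strict bound on $\EE S_m$.

Apply this code to consecutive blocks with independent seeds, cutting the last block short if necessary. The bounds on the inputs and on the energy follow. Let $\phi_j$ be the distortion of the $j$th full block. Since $S_t$ is nondecreasing, it suffices to prove that for large $n$ and all $k\le\lceil n/m\rceil$,
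\begin{equation}\label{conc}
\PP\Big\{\sum_{j\le k}\phi_j>k\,(\EE\phi_1+m\eta/4)+\eta n/4\Big\}\le e^{-cn}.
\end{equation}

For (S2) we use the following inequality \cite[Theorem 1]{cdp}. Let $\mathbf X_1,\ldots,\mathbf X_k$ be centered and jointly Gaussian, and suppose that their joint covariance is at most $q$ times its block diagonal part. Then
\[
\EE\prod_jf_j(\mathbf X_j)\le\prod_j\big(\EE f_j(\mathbf X_j)^q\big)^{1/q}
\]
for all nonnegative measurable $f_j$. The source blocks satisfy the hypothesis with $q=\overline s/\underline s$, and the $\phi_j$ are independent given the source. Taking $f_j=\EE[e^{\theta\phi_j}|\mathbf X_j]$ and using Jensen's inequality gives
\[
\EE\exp\Big(\theta\sum_{j\le k}\phi_j\Big)\le\big(\EE e^{q\theta\phi_1}\big)^{k/q}\le\exp\big(k\theta(\EE\phi_1+m\eta/4)\big).
\]
The last step holds for a small fixed $\theta>0$, because the reproductions are bounded and so $\phi_1$ has an exponential moment. Markov's inequality gives (\ref{conc}).

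For (S3), the pairs formed by the $j$th source block and $\phi_j$ are a stationary finite Markov chain, all of whose transition probabilities are positive on its support. For such a chain, the average of a function over $k$ steps exceeds its mean by a fixed amount with probability at most $e^{-ck}$ for large $k$ \cite{go}. This gives (\ref{conc}) when $km>\eta n/4$. For smaller $k$ the event in (\ref{conc}) is empty.\qed

\begin{thebibliography}{99}

\bibitem{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{goblick} T.~J. Goblick, ``Theoretical limitations on the transmission of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.

\bibitem{bansal} R.~Bansal and T.~Ba\c{s}ar, ``Simultaneous design of measurement and control strategies for stochastic systems with feedback,'' \emph{Automatica}, vol.~25, 1989.

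\bibitem{tsm} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{skc} P.~A. Stavrou, C.~K. Kourtellaris, and C.~D. Charalambous, ``Information nonanticipative rate distortion function and its applications,'' arXiv:1405.1593, 2014.

\bibitem{gp} A.~K. Gorbunov and M.~S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol.~9, 1973.

\bibitem{wik} D.~Wang, A.~Ingber, and Y.~Kochman, ``The dispersion of joint source-channel coding,'' arXiv:1109.6310, 2011.

\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{tian} P.~Tian and V.~Kostina, ``The dispersion of the Gauss-Markov source,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

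\bibitem{merhav} N.~Merhav, ``On optimum strategies for minimizing the exponential moments of a given cost function,'' arXiv:1103.2882, 2011.

\bibitem{kpv} V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Joint source-channel coding with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{ycdp} W.~Yang, G.~Caire, G.~Durisi, and Y.~Polyanskiy, ``Optimum power control at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{tfT} L.~V. Truong, S.~L. Fong, and V.~Y.~F. Tan, ``On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{sk} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback, I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.

\bibitem{zig} K.~Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Inf. Transm.}, vol.~6, 1970.

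\bibitem{gn} R.~G. Gallager and B.~Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{tw} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{kont} I.~Kontoyiannis, ``Pointwise redundancy in lossy data compression and universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{jasin} S.~Jasin, ``Reoptimization and self-adjusting price control for network revenue management,'' \emph{Oper. Res.}, vol.~62, 2014.

\bibitem{wsa} A.~B. Wagner, N.~V. Shende, and Y.~Altu\u{g}, ``A new method for employing feedback to improve coding performance,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{mgw} R.~Mirghaderi, A.~Goldsmith, and T.~Weissman, ``Achievable error exponents in the Gaussian channel with rate-limited feedback,'' arXiv:1007.1986, 2010.

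\bibitem{lm} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.

\bibitem{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.

\bibitem{go} P.~W. Glynn and D.~Ormoneit, ``Hoeffding's inequality for uniformly ergodic Markov chains,'' \emph{Statist. Probab. Lett.}, vol.~56, 2002.

\end{thebibliography}

\end{document}
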